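# Union and Hiding in CHR: Traces, Definability and Program Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint Handling Rules (CHR) is a language of multi-headed guarded rules, in which large solvers are built by merging the rules of smaller ones. Its known compositional trace semantics treat the conjunction of goals in a fixed program. Gabbrielli and Meo asked for a semantics that treats the union of programs.

For CHR without a propagation history, we give a trace semantics that is compositional for union, conjunction and hiding, and fully abstract for contexts built from these operations. This holds over every constraint theory, for both data sufficient and qualified answers. For data sufficient answers and equality on finite trees (over a finite signature with a constant and a binary symbol) we determine the range of the semantics exactly. It consists of the recursively enumerable sets of traces that satisfy two closure conditions, and two-headed rules suffice to define them all.

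When nothing is hidden, each terminating program has a unique irredundant terminating form, and refinement between terminating programs is decidable whenever built-in entailment is. Confluence is not needed. With a propagation history, refinement is undecidable even for terminating and confluent propositional programs.

## 1. Introduction

In Constraint Handling Rules (CHR) [Frühwirth 1998] a constraint solver is a set of guarded rules that rewrite a multiset of user-defined constraints, on top of a store of built-in ones. A rule can have several atoms in its head. Solvers are extended by adding rules and combined by taking unions, and they usually rely on auxiliary constraints that are not meant for their clients.

To analyze such a solver separately from its clients, we need to know what other rules can observe of it. Its answers are not enough. The programs
$$\{a\Leftrightarrow b,\ b\Leftrightarrow \mathtt{true}\}\qquad\text{and}\qquad\{a\Leftrightarrow \mathtt{true},\ b\Leftrightarrow \mathtt{true}\}$$
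are terminating and confluent, and they agree on every goal. After we add the rule $b,k\Leftrightarrow\mathtt{true}$, however, only the first can reduce the goal $a,k$ to $\mathtt{true}$.

The semantics of Gabbrielli and Meo [2006] recovers the meaning of a conjunction from the meanings of its conjuncts, with the program held fixed. The same is true of its extension to propagation histories [Gabbrielli et al. 2008]. Gabbrielli and Meo leave compositionality for the union of programs open, and observe that synchronization rules out the clause-based model used for logic programs [Bossi et al. 1994].

We solve this problem for *modules*, which consist of rules, a goal, and a declaration of the public predicates and variables. Except in the last item below, we use the operational semantics without propagation history, as they do.

1. Over any constraint theory, a semantics of finite traces is compositional for union, conjunction and hiding. Inclusion of trace sets coincides with inclusion of answers in all contexts. There is one version for data sufficient answers and one for qualified answers (Theorems 4.4, 4.7 and 4.8).
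2. For data sufficient answers and equality on finite trees, over a finite signature with a constant and a binary symbol, the model is *universal*. The denotations of finite modules are exactly the recursively enumerable (r.e.) closed sets of traces (Theorem 5.3). Consequently every r.e. set of rules over finitely many predicates, with heads of any size, can be replaced in all contexts by a finite two-headed program with private predicates.
3. When all predicates are public, a fully abstract model for data sufficient answers can be made of rules (Theorem 6.3). Terminating programs then have finite canonical forms, and refinement between them is decidable if built-in entailment is (Theorem 6.4).
4. With a propagation history, refinement is undecidable for terminating and confluent propositional programs, even though nothing is hidden (Theorem 7.1).

The main idea is that a module need not know which rules its environment contains. It can receive or release any public atom, and receive or report any built-in information, while its own rule applications go unrecorded. Each such trace can be executed by a small CHR program, which we call a thread. The thread of the dual trace tests whether a module has that trace, which gives full abstraction. The thread of the trace itself is the least module that has it. One interpreter can run all threads, which gives universality.

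Section 2 fixes the language and Section 3 defines the semantics. Section 4 proves compositionality and full abstraction, and Section 5 proves universality. Sections 6 and 7 treat programs without private predicates and propagation histories. Section 8 discusses related and future work. The more technical proofs are in the Appendix.

## 2. Preliminaries

Built-in constraints $c,d$ are formed by $\wedge$ and $\exists$ from atomic ones, which include $\mathtt{true}$, $\mathtt{false}$ and equations. Their meaning is given by a consistent first-order theory $CT$ with equality. We write $d\models c$ for $CT\models\forall(d\to c)$, and we identify constraints that entail each other. A constraint is *inconsistent* if it entails $\mathtt{false}$. The formula $\exists_{-X}d$ quantifies the free variables of $d$ that are outside $X$.

An *atom* is an atomic user-defined constraint. A *goal* $B$ consists of a multiset $B_u$ of atoms and a built-in constraint $B_b$. For lists of atoms with the same predicates in the same order, $H=H'$ equates corresponding arguments. Multisets may be listed in any order.

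**Definition 2.1** [Programs and derivations]. A *rule* has the form $H\Leftrightarrow C\mid B$, where $H$ is a nonempty multiset of atoms, $C$ is a built-in constraint with $Fv(C)\subseteq Fv(H)$, and $B$ is a goal. A *program* is a finite set of rules.

A *configuration* $\langle K,d\rangle$ consists of a multiset of atoms and a built-in store. All configurations with an inconsistent store are identified and written $\bot$. For a fresh variant of a rule and a consistent $d$, there is a step
$$\langle H'\uplus K,d\rangle\longrightarrow\langle B_u\uplus K,\ d\wedge H=H'\wedge B_b\rangle\qquad\text{if } d\models\exists_{Fv(H)}(H=H'\wedge C).$$
A configuration other than $\bot$ is *final* if it has no step.

This is the system of [Gabbrielli and Meo 2006] with Solve and Introduce performed eagerly. Until Section 7, a propagation rule $H\Rightarrow C\mid B$ stands for $H\Leftrightarrow C\mid H,B$. Steps are *monotone*: adding atoms or constraints does not disable a step, unless it produces $\bot$.

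We need a form of state equivalence (compare [Raiser et al. 2009]). A list of atoms is *flat* if its arguments are pairwise distinct variables. A *description* of $\langle K,d\rangle$ over a set of variables $X$ is a configuration
$$\langle L,\ \exists_{-(X\cup Fv(L))}(d\wedge L=K)\rangle,$$
where $L$ is a flat list on new variables. Two configurations are *similar over $X$* if they have a common description.

**Lemma 2.2.** *Let $\gamma$ and $\gamma'$ be similar over $X$. Every step of $\gamma$ is matched by a step of $\gamma'$ with the same rule, and the results are similar over $X$. The two configurations also remain similar if we add to both the same atoms and constraints, on variables that are in $X$ or occur in neither. The latter variables may be added to $X$.*

*Proof.* The equations $L=K$ only define new variables, and under them replacing $K$ by $L$ replaces equals by equals. After this replacement, the conditions tested and the constraints added mention only $X$, $Fv(L)$ and new variables. They therefore commute with the quantification of all other variables. ∎

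**Lemma 2.3.** *Suppose that $Fv(d_1)\cap Fv(d_2)\subseteq Y$ and $d_1\models\exists_{-Y}d_2$. Then $d_1\wedge d_2$ and $d_1$ have the same projections, and the same consequences, on variables outside $Fv(d_2)\setminus Y$.*

*Proof.* Quantifying $Fv(d_2)\setminus Y$ in $d_1\wedge d_2$ gives $d_1\wedge\exists_{-Y}d_2$, which is $d_1$. ∎

**Definition 2.4** [Modules]. An *interface* $I=(\Omega,V)$ consists of a finite set of user-defined predicates and a finite set of variables. Interfaces are ordered by componentwise inclusion. A *module* $M=(P,G,I)$ consists of a program, a goal and an interface. Its user-defined predicates and goal variables are *public* if they are in $I$, and *private* otherwise. Its initial configuration is $\langle G_u,G_b\rangle$. We write $0_I$, or $0$, for the module with no rules and an empty goal.

For $J\subseteq I$, *hiding* is defined by $M{\restriction}J=(P,G,J)$. For $I_2\subseteq I_1$, *union* is defined by
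$$M_1\parallel M_2=(P_1\cup P_2,\ (G_1,G_2),\ I_1),$$
after the private symbols of $M_2$ have been renamed away from $M_1$ and $I_1$.

Union thus includes the conjunction of goals. The condition $I_2\subseteq I_1$ loses no generality, since arbitrary modules are combined as $(0_I\parallel M_1)\parallel M_2$ with $I=I_1\cup I_2$.

**Definition 2.5** [Answers and refinement]. The set $\mathcal{SA}(M)$ of *data sufficient answers* contains $\exists_{-V}d$ for each consistent $\langle\emptyset,d\rangle$ derivable from the initial configuration. It also contains $\mathtt{false}$ if $\bot$ is derivable.

For modules with the same interface $I$, we write $M\sqsubseteq N$ if $\mathcal{SA}(C\parallel M)\subseteq\mathcal{SA}(C\parallel N)$ for every module $C$ whose interface includes $I$. The modules are *equivalent* if $M\sqsubseteq N$ and $N\sqsubseteq M$.

## 3. A trace semantics for modules

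An *action* is an input $?p(\vec x)$ or $?c$, or an output $!p(\vec x)$ or $!c$. An action on an atom *introduces* the variables $\vec x$, which serve as names for its arguments. All information about these arguments travels in the actions on constraints.

**Definition 3.1** [Traces]. For a sequence $u$ of actions, let $X(u)$ consist of $V$ and the variables introduced in $u$. An *open trace* over $(\Omega,V)$ is a finite sequence of actions in which each action, with preceding prefix $u$, satisfies the following.

- If it is $?p(\vec x)$ or $!p(\vec x)$, then $p\in\Omega$ and the $\vec x$ are distinct variables outside $X(u)$.
- If it is $?c$ or $!c$, then $Fv(c)\subseteq X(u)$.

A *complete trace* has the form $u\cdot\mathit{stop}(c)$, where $u$ is open and $c$ is a consistent constraint on $X(u)$ that entails every constraint in $u$. Traces are identified up to renaming of the introduced variables.

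Actions label the transitions of Table I, in which the variables $\vec x$ are new.

| Label | Transition | Condition |
|---|---|---|
| $?p(\vec x)$ | $\langle K,d\rangle\to\langle K\uplus\{p(\vec x)\},d\rangle$ | |
| $!p(\vec x)$ | $\langle K\uplus\{p(\vec t\,)\},d\rangle\to\langle K,d\wedge\vec x=\vec t\,\rangle$ | |
| $?c$ | $\langle K,d\rangle\to\langle K,d\wedge c\rangle$ | |
| $!c$ | $\langle K,d\rangle\to\langle K,d\rangle$ | $d\models c$ |
| any action | $\bot\to\bot$ | |

*Table I. Interaction with the environment.*

A *run* of $M$ on an open trace $u$ starts from the initial configuration and performs the actions of $u$ in order, with any number of steps before, between and after them. The argument of Lemma 2.2 also applies to Table I. Hence configurations that are similar over $X(u)$ can continue a run in the same ways.

**Definition 3.2** [Semantics]. The set $\mathcal S(M)$ contains every open trace on which $M$ has a run. It also contains $u\cdot\mathit{stop}(\exists_{-X(u)}d)$ whenever a run on $u$ ends in a consistent configuration $\langle\emptyset,d\rangle$.

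Inputs and outputs of atoms play the roles of the assumptions and stable atoms of [Gabbrielli and Meo 2006]. Here they are detached from rule applications and restricted to public predicates. Correctness is immediate:
$$\mathcal{SA}(M)=\{c\mid \mathit{stop}(c)\in\mathcal S(M)\}\ \cup\ \{\mathtt{false}\mid\ !\mathtt{false}\in\mathcal S(M)\}.\tag{1}$$

**Example 3.3.** Take the empty goal and the rules
$$g(x)\Leftrightarrow k(x),w(x)\qquad\qquad w(x),h(y)\Leftrightarrow x=y,$$
with $w$ private. One of the traces is
$$?g(x)\cdot\,!k(z)\cdot\,!(z=x)\cdot\,?h(y)\cdot\mathit{stop}(z=x\wedge x=y).$$
It shows that the environment can use $k$ before it supplies $h$.

## 4. Compositionality and full abstraction

For a complete trace $\tau=v\cdot\mathit{stop}(c)$ let $\tau^\circ=v\cdot\,!c$, and for an open trace let $\tau^\circ=\tau$. The *dual* $\overline\tau$ is obtained from $\tau^\circ$ by exchanging inputs and outputs. We write $u\bowtie v$ for the set of interleavings of two open traces, whose introduced variables are taken to be disjoint.

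In a union, we let the first module handle all communication with the outside. Composition then removes from a trace of the first module its conversation with the second.

**Definition 4.1** [Semantic operators]. Let $T_1,T_2$ be sets of traces over $I_1\supseteq I_2$. With $u$ ranging over the open traces over $I_1$, the set $T_1\parallel T_2$ consists of:

1. the traces $u$ such that $w\in T_1$ for some open $\tau\in T_2$ and some $w\in u\bowtie\overline\tau$;
2. the traces $u\cdot\mathit{stop}(\exists_{-X(u)}c)$ such that $w\cdot\mathit{stop}(c)\in T_1$ for some complete $\tau\in T_2$ and some $w\in u\bowtie\overline\tau$.

For $T$ over $(\Omega,V)$ and $J=(\Omega',V')\subseteq(\Omega,V)$, the set $T{\restriction}J$ consists of the traces $u$ with $u\in T$ and the traces $u\cdot\mathit{stop}(\exists_{V\setminus V'}c)$ with $u\cdot\mathit{stop}(c)\in T$. In both cases $u$ ranges over the open traces over $J$.

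These operators are monotone, act trace by trace, and do not refer to any program. The following two lemmas are proved in the Appendix.

**Lemma 4.2.** $\mathcal S(M_1)\parallel\mathcal S(M_2)\subseteq\mathcal S(M_1\parallel M_2)$.

**Lemma 4.3.** $\mathcal S(M_1\parallel M_2)\subseteq\mathcal S(M_1)\parallel\mathcal S(M_2)$.

**Theorem 4.4** [Compositionality]. *We have*
$$\mathcal S(M_1\parallel M_2)=\mathcal S(M_1)\parallel\mathcal S(M_2)\qquad\text{and}\qquad\mathcal S(M{\restriction}J)=\mathcal S(M){\restriction}J.$$

*Proof.* The first equation combines the two lemmas. For the second, the runs of $M{\restriction}J$ are the runs of $M$ on traces over $J$, and their last stores are projected on fewer variables. ∎

### 4.1 Full abstraction

**Definition 4.5** [Threads]. Let $\tau$ be a trace over $I$, with $\tau^\circ=a_1\cdots a_n$, and let $X_i$ list $X(a_1\cdots a_i)$. The *thread* $[\tau]$ has interface $I$, private predicates $q_0,\dots,q_n$ and goal $q_0(X_0)$. Its $i$-th rule is
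$$\begin{array}{ll}
q_{i-1}(X_{i-1}),\,p(\vec x)\Leftrightarrow q_i(X_i)&\text{if }a_i=\,?p(\vec x),\\
q_{i-1}(X_{i-1})\Leftrightarrow q_i(X_i),\,p(\vec x)&\text{if }a_i=\,!p(\vec x),\\
q_{i-1}(X_{i-1})\Leftrightarrow c\mid q_i(X_i)&\text{if }a_i=\,?c,\\
q_{i-1}(X_{i-1})\Leftrightarrow q_i(X_i),\,c&\text{if }a_i=\,!c.
\end{array}$$
If $\tau$ is complete, there is also the rule $q_n(X_n)\Leftrightarrow\mathtt{true}$.

This last rule affects nothing else, so it can always be postponed to the end of a run.

**Lemma 4.6.** *Let $N$ have interface $I$, and consider the runs of $[\tau]\parallel N$ on $u$ that do not delete $q_n$. Up to similarity over $X(u)$, the consistent configurations in which they end are exactly the $\langle K\uplus\{q_i(X_i)\},d\rangle$ such that $N$ reaches $\langle K,d\rangle\neq\bot$ on some $w\in u\bowtie\overline{a_1\cdots a_i}$. One of these runs ends in $\bot$ if and only if $N$ reaches $\bot$ on such a $w$, for some $i$.*

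*Proof.* Compare the four kinds of rule with Table I. On a consistent configuration $\langle K\uplus\{q_{i-1}(X_{i-1})\},d\rangle$, the $i$-th rule has the same condition as the dual of $a_i$ has on $\langle K,d\rangle$. It also has the same effect, apart from advancing the atom $q_{i-1}$ and adding equations that define the rule's fresh variables. No other rule of the thread applies. The steps of $N$ and the actions of $u$ ignore the $q_i$.

Induction on runs gives the correspondence, in both directions, up to the first occurrence of $\bot$. From $\bot$, both sides can perform the rest of $u$. ∎

**Theorem 4.7** [Full abstraction]. *For modules with the same interface, $M\sqsubseteq N$ if and only if $\mathcal S(M)\subseteq\mathcal S(N)$. Contexts without private symbols suffice to determine $\sqsubseteq$.*

*Proof.* Inclusion of traces implies refinement by Theorem 4.4 and (1). For the converse, we construct for each trace $\tau$ a context $C$ and an answer $e$ such that, for every $N$,
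$$\tau\in\mathcal S(N)\iff e\in\mathcal{SA}(C\parallel N).$$
We apply Lemma 4.6 with $u$ empty, so all symbols of $C$ may be declared public.

Let $\tau=v$ be open. Take for $C$ the thread $[\overline v]$ with the additional rule $q_n(X_n)\Leftrightarrow\mathtt{false}$, and let $e=\mathtt{false}$. Then $C\parallel N$ reaches $\bot$ exactly when $N$ has a run on $v$ or reaches $\bot$ on a prefix of $v$. The second case implies the first.

Let $\tau=v\cdot\mathit{stop}(c)$. Add to $[\overline v]$ the goal atom $o(\vec z)$, with a new predicate and new public variables, and the rule
$$q_n(X_n),\,o(\vec z)\Leftrightarrow\vec z=X_n.$$
A derivation that ends without atoms must use every rule of $C$, in order. The added rule only defines variables that occur nowhere else, so it can be used last. By Lemma 4.6, the consistent answers of $C\parallel N$ are exactly the constraints
$$e_{c'}=\exists_{-(V\cup\vec z)}(c'\wedge\vec z=X_n)\qquad\text{with } v\cdot\mathit{stop}(c')\in\mathcal S(N).$$
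We recover $c'$ from $e_{c'}$ by quantifying $V$ and renaming $\vec z$ to $X_n$. So $e=e_c$ has the required property. ∎

By Theorems 4.4 and 4.7, $\sqsubseteq$ is the largest precongruence for union and hiding that is contained in inclusion of answers.

### 4.2 Qualified answers

Qualified answers also report the atoms left in a final configuration. Suppose that a run on $u$ ends in a final configuration $\langle K\uplus W,d\rangle$, with $K$ public and $W$ private. We record $u\cdot\mathit{stop}(L,c,b)$, where $\langle L,c\rangle$ is a description of $\langle K,d\rangle$ over $X(u)$, and the bit $b$ is $1$ exactly when $W\neq\emptyset$. Let $\mathcal S^q(M)$ consist of these traces and the open traces of $M$.

The *qualified answers* of $M$ are the triples with $\mathit{stop}(L,c,b)\in\mathcal S^q(M)$, together with $\mathtt{false}$ if $\bot$ is derivable. When nothing is private, these are the usual qualified answers, compared up to similarity.

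The operators change only in their treatment of *stop*. Hiding deletes the newly private atoms from $L$, quantifies their variables and the hidden ones in $c$, and sets $b$ to $1$ if it deleted an atom. For union, clause 2 of Definition 4.1 now produces
$$u\cdot\mathit{stop}\big(L,\ \exists_{-(X(u)\cup Fv(L))}c_1,\ \max(b_1,b_2)\big)$$
whenever, for some open $v$ and some $w\in u\bowtie\overline v$,
$$w\cdot\mathit{stop}(L,c_1,b_1)\in T_1,\qquad v\cdot\,?L_2\cdot\,?c_2\cdot\mathit{stop}(L_2',\,c_2\wedge L_2'=L_2,\,b_2)\in T_2.\tag{2}$$
Here $L_2$ is the part of $L$ with predicates in $\Omega_2$, the sequence $?L_2$ inputs its atoms one by one, and $L_2'$ is a fresh copy of $L_2$. Moreover $c_2=\exists_{-Y}c_1$, where $Y=X(v)\cup Fv(L_2)$. In words, the second module must be able to receive its part of the result and leave it unchanged.

**Theorem 4.8.** *The semantics $\mathcal S^q$ is compositional for union and hiding. Moreover, $\mathcal S^q(M)\subseteq\mathcal S^q(N)$ if and only if every qualified answer of $C\parallel M$ is one of $C\parallel N$, for every $C$.*

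The proof is in the Appendix.

## 5. Universality

We return to data sufficient answers and ask which sets of traces are denotations. The module $0$ acts as a buffer: it returns atoms that it has received and reports consequences of what it has been told. Placing a buffer in front of a module changes nothing. Together with prefix closure and enumerability, this turns out to be the only restriction.

**Definition 5.1** [Closed sets]. A set $T$ of traces over $I$ is *closed* if

1. it is nonempty and contains every prefix of $\tau^\circ$ for each $\tau\in T$, and
2. $\mathcal S(0)\parallel T\subseteq T$.

**Lemma 5.2.** *Every $\mathcal S(M)$ is closed, and $\mathcal S([\tau])$ is the least closed set that contains $\tau$.*

*Proof.* The first condition holds for $\mathcal S(M)$ by definition. The second follows from Theorem 4.4, since $0\parallel M$ is $M$ up to renaming.

The thread $[\tau]$ can perform $\tau$ as follows. It applies the rule for each input just after that input, and the rule for each output just before that output. After $i$ actions its configuration is similar over $X_i$ to $\langle\{q_i(X_i)\},d_i\rangle$, where $d_i$ is the conjunction of the constraints seen so far. If $\tau$ ends in $\mathit{stop}(c)$, the last two rules add $c$, which entails this conjunction, and delete the remaining atom.

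Now let $T$ be closed and $\tau\in T$. Apply Lemma 4.6 to $[\tau]=[\tau]\parallel0$. A run of $[\tau]$ on $u$ gives a run of $0$ on an interleaving of $u$ with the dual of a prefix of $\tau^\circ$. Hence $u\in\mathcal S(0)\parallel T\subseteq T$. If the run ends in a consistent configuration without atoms, then $\tau$ is complete and the prefix is all of $\tau^\circ$. The run of $0$ also ends without atoms, and its store has the same projection on $X(u)$. Clause 2 of Definition 4.1 then puts the resulting complete trace in $T$. ∎

Write $\sigma\preceq\tau$ for $\sigma\in\mathcal S([\tau])$. Nonempty unions of closed sets are closed, so the closed sets are precisely the nonempty down-sets of this preorder. The preorder is decidable when entailment is, because a thread has only finitely many runs on a given trace, up to renaming.

For the rest of this section $CT$ is Clark's equality theory of finite trees, with no built-in predicates other than $=$, $\mathtt{true}$ and $\mathtt{false}$. The function signature is finite and contains a constant and a binary symbol, which we use to form lists and finitely many ground labels. We use two standard facts about unification [Lassez et al. 1988]. Entailment is decidable, and every consistent constraint on a tuple $X$ can be effectively written as $\exists\vec y\,(X=\vec t\,)$, where $\vec t$ contains only the new variables $\vec y$.

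**Theorem 5.3** [Universality]. *Over this theory, a set $T$ of traces over $I$ equals $\mathcal S(M)$ for some module $M$ if and only if $T$ is closed and r.e. The module can be chosen without guards and with at most two atoms in each head.*

*Proof.* Denotations are closed by Lemma 5.2, and they are r.e. because runs can be enumerated. For the converse we construct an interpreter for threads, compile traces to its code, and generate the code nondeterministically.

*The interpreter.* A private atom $\mathit{run}(z,s,s')$ holds a list of instructions and two stacks. An instruction $\iota$ with effect $\alpha\mapsto\beta$ is implemented by the rule
$$\mathit{run}([\iota\mid z],[\alpha\mid s],s')\Leftrightarrow\mathit{run}(z,[\beta\mid s],s').$$
The instructions are listed in Table II, where $f$ ranges over the function symbols and $p$ over $\Omega$.

| Instruction | Effect | Addition to the rule |
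|---|---|---|
| copy | $x\mapsto x,x$ | |
| drop | $x\mapsto\varepsilon$ | |
| swap | $x,y\mapsto y,x$ | |
| new | $\varepsilon\mapsto y$ | |
| build$_f$ | $\vec x\mapsto f(\vec x)$ | |
| split$_f$ | $f(\vec x)\mapsto\vec x$ | |
| same | $x,x\mapsto\varepsilon$ | |
| unify | $x,y\mapsto\varepsilon$ | $x=y$ in the body |
| in$_p$ | $\varepsilon\mapsto\vec x$ | $p(\vec x)$ in the head |
| out$_p$ | $\vec x\mapsto\varepsilon$ | $p(\vec x)$ in the body |

*Table II. Instructions of the interpreter.*

Two further instructions move the top of either stack to the other, and *halt* deletes the atom $\mathit{run}$. The two moves, with copy, drop and swap, can permute, duplicate and delete the entries of a stack of known length in any way.

*The code.* Each action $a_i$ of $\tau^\circ$ is compiled to a nonempty block of instructions that takes the stack $X_{i-1}$ to the stack $X_i$. We leave stack rearrangements implicit.

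- For $?p(\vec x)$, execute in$_p$.
- For $!p(\vec x)$, create $\vec x$ with new and execute out$_p$ on copies.
- For $!c$ with $c=\exists\vec y\,(X_i=\vec t\,)$, create $\vec y$, build the lists $X_i$ and $\vec t$, and execute a single unify.
- For $?c$ with $c$ of this form, split a copy of $X_i$ according to $\vec t$, and use same to compare the entries that correspond to the same variable of $\vec y$.
- For $!\mathtt{false}$ and $?\mathtt{false}$, build two different ground terms and apply unify and same, respectively.

Let $\mathit{code}(\tau)$ be the concatenation of the blocks, followed by halt if $\tau$ is complete.

Each block has one *decisive* instruction: in$_p$, out$_p$, unify, or, for $?c$, the last one. The other instructions neither touch public atoms nor add information about existing variables. They can block only within the code for $?c$. That code can be completed if the store entails $c$. Conversely, if it is completed then the store entails $c$ at that moment, since stores only grow.

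So a run of the interpreter gives a run of $[\tau]$, by applying the $i$-th rule at the $i$-th decisive instruction and deleting $q_n$ at halt. A run of $[\tau]$ gives a run of the interpreter, by executing each block without interruption. Thus the interpreter with goal $\mathit{run}(\mathit{code}(\tau),X_0,[\,])$ has exactly the traces of $[\tau]$.

*The generator.* Since $T$ is r.e., there is a nondeterministic Turing machine whose possible outputs are the words $\mathit{code}(\tau)$ with $\tau\in T$. We simulate it by single-headed rules on one private atom. This atom holds the state and the two halves of the tape as ground terms, and carries $X_0$ unchanged. When the machine halts, the atom is rewritten to $\mathit{run}(\mathit{code}(\tau),X_0,[\,])$.

Let $M$ consist of the generator and the interpreter, with the initial atom of the generator as its goal. Until the machine halts, $M$ behaves as $[\varepsilon]$, and $\varepsilon\in T$. By Lemma 5.2,
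$$\mathcal S(M)=\bigcup_{\tau\in T}\mathcal S([\tau])=T.\qquad∎$$

A set of rules with no initial goal can be used any number of times, or not at all, and it cannot start without an atom. These three properties characterize such modules.

**Theorem 5.4.** *Over the same theory, let $I=(\Omega,\emptyset)$. A set $T$ is the denotation of a module with empty goal if and only if it is closed and r.e., and*

*(a) $T\parallel T\subseteq T$;*

*(b) $\mathcal S(0)\subseteq T$;*

*(c) every trace of $T$ that inputs no atom belongs to $\mathcal S(0)$.*

*Again two heads suffice.*

*Proof.* Let $M$ have an empty goal. Identifying the two copies of each private predicate turns a run of $M\parallel M$ into a run of $M$, which gives (a). A run need not apply any rule, which gives (b). Heads are nonempty, which gives (c).

Conversely, take the interpreter and one generator for each $p\in\Omega$. This generator is started by a rule with head $p(\vec x)$ and carries $\vec x$ as the initial stack. It produces the codes of the traces in $T$ that begin with $?p(\vec x)$, without their first block. Call the resulting module $M$.

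A run of $M$ starts finitely many generators, and no rule has two private heads. By the correspondence in the previous proof, its trace is therefore a trace of $0\parallel[\tau_1]\parallel\dots\parallel[\tau_k]$ for some $\tau_j\in T$. For a generator that has not halted we take $\tau_j=\,?p(\vec x)$, which is in $T$ by (b). By (a), (b), Lemma 5.2 and Theorem 4.4, the trace is in $T$.

For the other inclusion, $\mathcal S(0)\subseteq\mathcal S(M)$, so let $\tau\in T\setminus\mathcal S(0)$. By (c), $\tau=v\cdot\,?p(\vec x)\cdot\tau'$, where $v$ inputs no atom and $v\in\mathcal S(0)$. The run of $0$ on $v$ does not reach $\bot$, since otherwise $\tau\in\mathcal S(0)$. Constraints without free variables are true or false, so $v$ consists of the actions $?\mathtt{true}$ and $!\mathtt{true}$. These can be inserted in or deleted from any run. Hence $?p(\vec x)\cdot\tau'\in\mathcal S([\tau])\subseteq T$. This is a trace of $M$ by construction, and therefore so is $\tau$. ∎

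**Corollary 5.5.** *Over the same theory:*

1. *Every r.e. set of rules over a finite set $\Omega$ of public predicates is equivalent to a finite two-headed program with additional private predicates.*
2. *The modules over an interface, up to equivalence, form a distributive lattice.*

*Proof.* Sections 3 and 4 and the necessity of (a)–(c) do not use the finiteness of programs. An r.e. set of rules has an r.e. set of traces, so Theorems 5.4 and 4.7 give the first claim. The second holds because binary unions and intersections of closed r.e. sets are closed and r.e. ∎

## 6. Programs without private predicates

Private predicates cannot in general be eliminated, even with infinitely many rules. In a module without them, a run that ends in a consistent configuration can be completed by outputting all the atoms. In Example 3.3, the trace $?g(x)\cdot\,!k(z)$ can be extended neither in this way nor by $!\mathtt{false}$.

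We now show that when all predicates are public, a model made of rules does exist. Fix a finite $\Omega$ containing the predicates under consideration, and identify $P$ with $(P,\emptyset,(\Omega,\emptyset))$. By Theorem 4.7, $P\sqsubseteq P'$ means that, for all programs $Q$ and goals $G$, each data sufficient answer of $G$ in $P\cup Q$ is one in $P'\cup Q$.

A *flat rule* has the form $L\Leftrightarrow c\mid L',c'$, where $L,L'$ are flat lists on disjoint variables, $Fv(c')\subseteq Fv(L,L')$ and $c'\models c$. We drop $L'$ if $c'$ is inconsistent, and we identify flat rules up to renaming and reordering. A rule $H\Leftrightarrow C\mid B$ has the same steps, up to similarity, as the flat rule with
$$c=\exists(L=H\wedge C),\qquad c'=c\wedge\exists(L=H\wedge B_b\wedge L'=B_u),$$
where the quantifiers bind the variables of the original rule. So we assume that all rules are flat.

**Definition 6.1** [Derivable rules]. A *derivation of* $L\Leftrightarrow c\mid L',c'$ in $P$ is a sequence of steps from $\langle L,c\rangle$ to a configuration similar over $Fv(L)$ to $\langle L',c'\rangle$. The set of rules over $\Omega$ that have a derivation in $P$ is $\mathcal R(P)$.

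**Lemma 6.2** [Replay]. *If $r\in\mathcal R(P)$, then any step by $r$ can be replaced by steps of $P$ with a similar result.*

*Proof.* Let $r$ rewrite $H'$ in $\langle H'\uplus K,d\rangle$, and put $e=d\wedge L=H'$. The configuration is similar to $\langle L\uplus K,e\rangle$, and $e\models c$. By monotonicity, the derivation of $r$ can be repeated with $K$ and $e$ added, stopping early if it reaches $\bot$. By Lemma 2.2 the result is similar to $\langle L'\uplus K,e\wedge c'\rangle$, which is the result of the step. ∎

**Theorem 6.3.** *The conditions $P\sqsubseteq P'$, $\ P\subseteq\mathcal R(P')$ and $\mathcal R(P)\subseteq\mathcal R(P')$ are equivalent. Moreover, $\mathcal R(P\cup Q)=\mathcal R(\mathcal R(P)\cup\mathcal R(Q))$.*

*Proof.* By Lemma 6.2, $\mathcal R$ is a closure operator. This gives the equation and the equivalence of the last two conditions. The same lemma shows that they imply the first.

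Suppose that $P\sqsubseteq P'$, and let $L\Leftrightarrow c\mid L',c'$ be in $P$. Then $P$ has the trace $?L\cdot\,?c\cdot\,!L'\cdot\mathit{stop}(c')$, or the trace $?L\cdot\,?c\cdot\,!\mathtt{false}$ if $c'$ is inconsistent. By Theorem 4.7, so does $P'$. In a run of $P'$ for this trace, the inputs can be moved before all steps, by monotonicity. The outputs can be moved after all steps, since they only remove atoms and define new variables. The steps then form a derivation of the rule in $P'$. ∎

A program is *terminating* if it has no infinite sequence of steps. It is *irredundant* if no $r\in P$ belongs to $\mathcal R(P\setminus\{r\})$.

**Theorem 6.4.**

1. *If entailment is decidable, then $P\sqsubseteq P'$ is decidable for terminating $P'$.*
2. *Equivalent terminating programs also have the same qualified answers in every context.*
3. *Every terminating program is equivalent to exactly one irredundant terminating program. That program is computable if entailment is decidable.*

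*Proof.* (1) By König's lemma, there are only finitely many sequences of steps of $P'$ from $\langle L,c\rangle$, up to renaming. Similarity is decidable, so we can test whether $P\subseteq\mathcal R(P')$.

(2) A rule of a terminating program with a consistent guard has no empty derivation, since otherwise it could be applied forever. By Lemma 6.2, equivalent terminating programs therefore have the same final configurations. In every context they also reach the same configurations, up to similarity.

(3) Existence and computability follow by deleting redundant rules one at a time. For uniqueness, let $P$ be terminating and irredundant. Its guards are consistent, because a rule with an inconsistent guard has an empty derivation. Let $r=(L\Leftrightarrow c\mid L',c')\in P$. We claim that every derivation of $r$ in $P$ is a single application of $r$.

Every such derivation uses $r$, by irredundancy. Let $\delta$ be a longest one, and suppose that it has at least two steps. Replace an application of $r$ in $\delta$ by a replay of $\delta$. If $c'$ is consistent, this gives a longer derivation of $r$. Otherwise $r$ is used only in the last step of $\delta$. The replay then either reaches its last step, giving a longer derivation, or reaches $\bot$ earlier, giving a derivation without $r$. Each case is a contradiction, which proves the claim.

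Now let $P'$ be terminating, irredundant and equivalent to $P$. Take a derivation of $r$ in $P'$ and replay each of its steps in $P$. No replay is empty, as observed in (2). By the claim, the derivation consists of one step, by some $r'\in P'$, and the replay is one application of $r$. The derivation of $r'$ that was replayed is then also one application of $r$. Indeed, the replay could have stopped early only at $\bot$, and in that case $c'$ is inconsistent and every application of $r$ gives $\bot$.

So each of $r,r'$ is derived by one application of the other. Their heads have the same size, and both matchings are bijections. Rename $r'$ along the first matching, so that it has head $L$ and some guard $e$. Then $c\models e\models c\pi$ for a permutation $\pi$ of $Fv(L)$. Since $\pi$ has finite order, $c\models c\pi\models c\pi^2\models\dots\models c$, so $e$ is equivalent to $c$. The two bodies are similar over $Fv(L)$, and hence $r=r'$. Thus $P\subseteq P'$, and $P=P'$ by symmetry. ∎

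## 7. A more refined semantics

The more refined semantics originating in [Abdennadher 1997] prevents the trivial repetition of propagation rules. In its usual formulation, each occurrence of an atom has an identity and each rule has a name. A *history* ensures that a propagation rule is applied at most once to each ordered tuple of distinct occurrences. Atoms in rule bodies receive new identities.

Write $P\sqsubseteq_hP'$ if, under this semantics, each data sufficient answer of $G$ in $P\cup Q$ is one in $P'\cup Q$, for all $G$ and $Q$. The rules of $Q$ are named apart. The history acts as private state, and it is enough to make the decision procedure of Theorem 6.4 impossible.

**Theorem 7.1.** *The relation $\sqsubseteq_h$ is undecidable, even for programs that consist of unguarded propositional rules $H\Rightarrow b$, with $b$ occurring in no head. Such programs are terminating and confluent.*

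*Proof.* It is undecidable whether an integer polynomial $D$ has a zero in the natural numbers [Matiyasevich 1993]. Write $y(D^2-1)=g-f$, where $y$ is a new variable and $f,g$ have natural coefficients and no constant term. Then $D$ has no zero exactly when $f\le g$ on all natural arguments. Call the variables $x_1,\dots,x_m$, and put
$$F=x_0f,\qquad F'=x_0g+f+x_0(x_0-1)f.$$

Take predicates $a_0,\dots,a_m,b$. Consider a rule with body $b$ and $k_i$ copies of each $a_i$ in its head. In a store with $x_i$ copies of each $a_i$, it has $\prod_i x_i(x_i-1)\cdots(x_i-k_i+1)$ instances. Both $F$ and $F'$ are sums of such nonconstant products, because each positive power is a natural combination of nonconstant falling factorials. We thus obtain programs $P$ and $P'$ whose numbers of instances are $F$ and $F'$.

Suppose that $f\le g$, and let $\Delta_i$ denote the increase of a polynomial when $x_i$ increases by one. Then $\Delta_0F=f\le g+2x_0f=\Delta_0F'$, and for $i\ge1$,
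$$\Delta_iF=x_0\,\Delta_if\ \le\ \big(1+x_0(x_0-1)\big)\Delta_if\ \le\ \Delta_iF'.$$
Take a derivation in $P\cup Q$. Regard the atoms of the goal and of each body as added one at a time, after any removals in the same step. Every instance comes into existence when its youngest atom is added. By the inequalities, the instances of $P$ created by each addition can be injected into those of $P'$.

In $P'\cup Q$, perform the same steps of $Q$. At the start and after each such step, apply the images of those newly created instances of $P$ that the given derivation ever uses. This produces the same occurrences of $b$, only earlier. All the steps of $Q$ remain possible, and the answer is unchanged. Hence $P\sqsubseteq_hP'$.

Suppose instead that $f(\vec n)>g(\vec n)$. Let $k=f(\vec n)+1$, and let $A$ contain $n_i$ copies of $a_i$ for $i\geq1$. Take the goal $s_1,a_0,A$ and the context
$$s_j,a_0\Leftrightarrow s_{j+1},a_0\quad(1\le j<k),\qquad\qquad s_k,a_0,A,b^{\,kf(\vec n)}\Leftrightarrow\mathtt{true},$$
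where the exponent denotes repetition. There are $k$ successive occurrences of $a_0$, never two at once. With $P$, each yields $f(\vec n)$ copies of $b$, so $\mathtt{true}$ is an answer. With $P'$, at most $kg(\vec n)+f(\vec n)<kf(\vec n)$ copies are produced, so the last rule never applies. Hence $P\not\sqsubseteq_hP'$. ∎

## 8. Conclusions

For CHR without a propagation history, we have described what other rules can observe of a module. Over finite trees and for data sufficient answers, we have also described which observable behaviors can be programmed.

The closest earlier work is the and-compositional semantics of [Delzanno et al. 2005; Gabbrielli and Meo 2006; Gabbrielli et al. 2008], from which we take the exchange of atoms through assumptions. Testing a trace with a complementary process is a classical method, used for concurrent constraint programming by de Boer and Palamidessi [1991] and for asynchronous calculi by Boreale et al. [2002]. Invariance under a buffer is how Selinger [1997] characterizes asynchrony. Universality, meaning the definability of all effective elements, is familiar from models of PCF [Abramsky et al. 2000].

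For CHR, Haemmerlé [2011] studies testing equivalence and barbed congruence through linear concurrent constraint languages, and characterizes the latter by bisimulation. Betz and Frühwirth [2013] compare programs through linear logic. Di Giusto et al. [2012] show that, under restrictions on the translation of goals, expressive power grows with the size of heads. In Theorem 5.3 two heads suffice because the auxiliary predicates are hidden from goals.

Abdennadher and Frühwirth [1999] decide whether two terminating and confluent programs agree on all goals, by running them on the minimal states of their rules. Section 6 uses the same states for a finer relation, which is preserved by union and needs no confluence. It is the CHR counterpart of uniform equivalence for logic programs [Maher 1988; Sagiv 1988]. The uniqueness in Theorem 6.4 parallels that of reduced convergent rewrite systems [Métivier 1983]. The counting of instances by polynomials in Section 7 follows an idea used for bag containment of queries [Ioannidis and Ramakrishnan 1995].

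Several questions are not settled here. Our interpreter can diverge or get stuck, so the universality results say nothing about qualified answers or terminating implementations. Theorem 7.1 concerns refinement, and we do not know whether the associated equivalence is decidable for terminating programs. Finally, our contexts may add rules. Full abstraction for goal contexts in a fixed program, which Gabbrielli and Meo also mention, is a different problem.

## Appendix

Let $M_1,M_2$ have interfaces $I_1\supseteq I_2$. A *joint run* on $(u,v)$ consists of a run of $M_1$ on some $w\in u\bowtie\overline v$ and a run of $M_2$ on $v$. We arrange it as a sequence of moves of three kinds:

- a step of either module;
- an action of $u$, performed by $M_1$;
- an *exchange*, in which $M_2$ performs an action of $v$ and $M_1$ performs its dual.

A *state* is a pair of configurations $\gamma_i=\langle K_i,d_i\rangle$. We rename variables so that the two sides share only variables of $X(v)$. The *product* of a state is $\langle K_1\uplus K_2,d_1\wedge d_2\rangle$, which is $\bot$ if either component is.

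Exchanges preserve the product up to similarity over $X(u)$. An exchange of an atom replaces $p(\vec t\,)$ by $p(\vec x)$ and adds $\vec x=\vec t$, with $\vec x$ new and outside $X(u)$. An exchange of a constraint adds something that the product already entails.

**Proof of Lemma 4.2.** For every joint run on $(u,v)$, the union has a run on $u$ that ends in a configuration similar over $X(u)$ to the last product. This follows by induction on the moves. While the product is consistent, it can perform the steps of either module and the actions of $u$, by monotonicity. Exchanges need no matching transition. Once the product is $\bot$ it remains $\bot$, and it can perform every action. This proves the inclusion for open traces.

In clause 2 of Definition 4.1, let $\tau=v\cdot\mathit{stop}(c_2)$. The run of $M_2$ ends in $\langle\emptyset,d_2\rangle$ with $c_2=\exists_{-X(v)}d_2$, so it can be extended by $!c_2$. We obtain a joint run on $(u,\tau^\circ)$ in which $M_1$ ends in a consistent $\langle\emptyset,d_1\rangle$ with $d_1\models c_2$. By Lemma 2.3, the product is consistent and its projection on $X(u)$ is that of $d_1$. This projection is $\exists_{-X(u)}c$, as required. ∎

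**Proof of Lemma 4.3.** Call a state *balanced* if $\gamma_1=\bot$, or if $K_2$ contains only private atoms and $d_1\models\exists_{-X(v)}d_2$. Here $v$ is the trace performed so far by $M_2$. Any state can be balanced by exchanges: $M_2$ outputs its public atoms and then the projection of its store. By Lemma 2.3, a balanced state has product $\bot$ only if $\gamma_1=\bot$.

We show that every run of $M_1\parallel M_2$ on $u$ has a matching joint run on some $(u,v)$. Matching means that the last state is balanced and its product is similar over $X(u)$ to the last configuration. Begin by balancing the initial state. For the induction step, Lemma 2.2 lets us assume that the next transition is made by the product. If the product is $\bot$, then $M_1$ performs the transition. Otherwise there are two cases.

*The transition is an action of $u$ or a step of $P_1$.* It involves no private atom of $M_2$, so all the atoms it needs are in $K_1$. Its condition mentions no variable of $Fv(d_2)\setminus X(v)$. By Lemma 2.3, $M_1$ can perform it alone. The state remains balanced.

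*The transition is a step of $P_2$.* The head atoms that lie in $K_1$ have predicates in $\Omega_2$. We pass them to $M_2$ by exchanges, and then pass $\exists_{-X(v)}d_1$, with $v$ updated. By Lemma 2.3 with the two sides reversed, $M_2$ can now perform the step alone. We then balance the state again.

This completes the induction and proves the inclusion for open traces.

Suppose that the run ends in a consistent configuration without atoms. Then $K_1=K_2=\emptyset$, and $M_2$ has the complete trace $v\cdot\mathit{stop}(c_2)$ with $c_2=\exists_{-X(v)}d_2$. The module $M_1$ can input $c_2$ without changing its store, and then stop. By Lemma 2.3, its store has the same projection on $X(u)$ as that of the product. So clause 2 of Definition 4.1 yields the given complete trace. ∎

**Proof of Theorem 4.8.** The open traces are unchanged. The equation for hiding follows from the definitions, since finality does not depend on the interface. It remains to check the new clause for union, and full abstraction.

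Suppose that a run of the union ends in a final configuration, and take the matching joint run constructed above. By monotonicity $\gamma_1$ is final for $P_1$, and it contains all the public atoms. This gives the first trace in (2). By Lemma 2.3, the projection of $c_1$ on $X(u)\cup Fv(L)$ describes the public part of the product.

Now let $M_2$ input $L_2$ and $c_2$. Its configuration becomes $\langle L_2\uplus K_2,d_2\wedge c_2\rangle$. Once the public atoms of the product are named by $L$, the product contains these atoms and entails this store. So the configuration is consistent and final for $P_2$. Its store has projection $c_2$ on $Y$, because $c_2\models\exists_{-X(v)}d_2$. This gives the second trace in (2).

Conversely, assume (2). Name the last public atoms of $M_1$ by $L$, so that its final configuration becomes $\langle L\uplus W_1,d_1\rangle$ with $\exists_{-Y}d_1=c_2$. It can supply $L_2$ and $c_2$ by exchanges, so the joint run extends to the final configuration $\langle K_2\uplus W_2,d_2\rangle$ of $M_2$. Here $W_1,W_2$ are the private atoms. The last symbol of the trace of $M_2$ says that $d_2\models K_2=L_2$ and $\exists_{-Y}d_2=c_2$. By the proof of Lemma 4.2, the union reaches a configuration similar to
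$$\langle L\uplus W_1\uplus W_2,\ d_1\wedge d_2\rangle.$$
The two stores share only variables of $Y$ and have the same projection on $Y$, so Lemma 2.3 applies in both directions. The configuration is therefore consistent, and its projection on $X(u)\cup Fv(L)$ is that of $c_1$. A rule of $P_i$ that applied to it would already apply to the final configuration of $M_i$. So it is final, and it has a private atom exactly when $\max(b_1,b_2)=1$. This proves compositionality.

The operators are monotone, so inclusion of traces implies inclusion of qualified answers in all contexts. For the converse, test open traces as in Theorem 4.7. For $v\cdot\mathit{stop}(L,c,b)$, use the second context of that proof, with all its symbols public. A consistent qualified answer that contains no atom $q_i$ or $o$ comes from a derivation that has used every rule of the context. After that, only rules of $N$ can apply. By Lemma 4.6, these answers are exactly the triples
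$$\big(L,\ \exists_{-(V\cup\vec z\,\cup Fv(L))}(c\wedge\vec z=X_n),\ b\big)\qquad\text{with } v\cdot\mathit{stop}(L,c,b)\in\mathcal S^q(N).$$
As before, the triple determines $c$, so the context tests for the given trace. ∎
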